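\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,mathrsfs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{pf}{\par\noindent\textbf{Proof:}\par}{\hfill$\Box$\par\medskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\mbH}{\mathbb{H}}
\newcommand{\mA}{\mathrm{A}}
\newcommand{\mB}{\mathrm{B}}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\mF}{\mathrm{F}}
\newcommand{\mG}{\mathrm{G}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\mN}{\mathrm{N}}
\newcommand{\mP}{\mathrm{P}}
\newcommand{\mR}{\mathrm{R}}
\newcommand{\mS}{\mathrm{S}}
\newcommand{\mT}{\mathrm{T}}
\newcommand{\mY}{\mathrm{Y}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
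\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{\bf Coarse spaces for Generalized Optimized Schwarz\\
  Methods in heterogeneous media:\\
  a worst-case volume law in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  \noindent
  Coarse spaces for the Generalized Optimized Schwarz Method (GOSM) rely on
  a low-rank compression of local scattering operators. For a fixed
  partition in three dimensions and a frequency $\kappa$, a count of
  propagating modes suggests that a rank of order $\kappa^2$ is enough. We
  show, at the continuous level, that this fails for heterogeneous
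  Helmholtz problems. For every $\kappa$ and $n$ there is a smooth isotropic
  medium, with contrast bounded by an absolute constant, for which no
  correction of the first order GOSM preconditioner of rank less than
  $\lfloor c\kappa^3/n^2\rfloor$ lets GMRes halve every residual in $n$
  iterations. The proof rests on a realization theorem: the
  Dirichlet-to-Neumann maps of such media approximate every real symmetric
  perturbation of rank at most $c\kappa^3$ of a reference map.
  Conversely, for problems of bounded contrast that are locally and
  globally well posed, with boundary impedance $O(\kappa)$, rank
  $O(\kappa^3)$ is always enough. For a fixed medium this drops to
  $O(\kappa^2\log\kappa)$ outside a set of frequencies of finite measure.
  In the plane, if only the refractive index varies, rank
  $O(\kappa\log^{3/2}\kappa)$ is enough with no exceptional set.
\end{abstract}

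\section*{Introduction}

The cost of a two-level domain decomposition method for the Helmholtz
equation depends largely on the dimension of its coarse space. This
dimension has to grow with the frequency $\kappa$, and one would like to know
how fast. On a fixed partition in $\RR^d$ there are two natural candidates.
The number of waves that propagate through the interfaces is of order
$\kappa^{d-1}$, and the number of eigenmodes of the domain below the
frequency $\kappa$ is of order $\kappa^d$. We shall speak of an \textit{area
law} in the first case and of a \textit{volume law} in the second. Since
local solves take care of the interior of the subdomains, one expects an area
law.

The Generalized Optimized Schwarz Method (GOSM)
\cite{Claeys21,ClaeysParolin,Claeys23}, which descends from the algorithm of
Despr\'es \cite{Despres}, allows this question to be asked with no reference
to a mesh. It leads to an equation $(\Id+\Pi\mS)\bp=\bff$ on the skeleton of
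the partition, where $\Pi$ is a non-local exchange operator and $\mS$ gathers
the scattering operators of the subdomains. Claeys \cite{Claeys26} observed
that $\mS-i\Id$ is compact. He deduced that $(\Id-i\Pi)/2$ is a parametrix,
and refined it by means of a rank $r$ approximation of $\mS-i\Id$, with the
aim of making GMRes insensitive to frequency and geometry. His analysis is
written for constant coefficients, but the compactness argument applies to
any bounded medium. It leaves open how large $r$ has to be.

\medskip
The available evidence points to an area law. In two-dimensional experiments,
Gander, Jiang and Zhang \cite{GJZ} find that the number of significant
singular values of an interface map grows about linearly with $\kappa$. The
separation ranks of the free space Green function obtained by Engquist and
Zhao \cite{EngquistZhao} are also consistent with a count of propagating
modes. The theory for coefficients that are merely bounded asks for much
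more. For the multiscale spectral coarse spaces of \cite{MASZ} on subdomains
of fixed size, the proven decay of the local eigenvalues only sets in after
more than $\kappa^d$ modes. The analysis of $H_k$-GenEO \cite{HkGenEO}
requires an eigenvalue tolerance that grows with $\kappa$ and with the
stability constant. These are sufficient conditions for particular
constructions. We know of no earlier result that rules out an area law on a
fixed partition.

\medskip
We prove that, in three dimensions and for media of bounded contrast, the
worst case obeys a volume law. Fix a partition with at least two subdomains.
Let $r_n$ be the least rank of a correction to $(\Id-i\Pi)/2$ with which $n$
steps of GMRes halve every residual. The correction is arbitrary: it may be
non-local and may use the exact solution operator. For a boundary impedance
of size $O(\kappa)$ and $\kappa\geq2$, we obtain
\begin{equation*}
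  \lfloor c\,\kappa^3/n^2\rfloor\;\leq\;\sup r_n\;\leq\;C\kappa^3
\end{equation*}
(Corollary \ref{cor:law}). The supremum runs over the media whose contrast is
at most a certain absolute constant and for which the local and global
problems are well posed. The lower bound is reached by smooth isotropic media
that depend on $\kappa$ and $n$ and are homogeneous near the skeleton. A
single medium, smooth except at one point per subdomain, comes arbitrarily
close to the order $\kappa^3$ along a sequence of frequencies (Corollary
\ref{cor:single}).

The main tool may be of independent interest (Theorem \ref{thm:real}). At a
fixed frequency, \textit{every} real symmetric perturbation of rank at most
$c\kappa^3$ of a certain reference Dirichlet-to-Neumann map is a norm limit
of Dirichlet-to-Neumann maps of smooth isotropic media of bounded contrast.
The same construction produces such media with a Dirichlet eigenvalue of
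multiplicity $c\kappa^3$. In a Dirichlet cavity, this rules out uniform
contraction and field of values estimates for overlapping Schwarz methods
with local impedance problems and a coarse space of dimension $o(\kappa^3)$
(Corollary \ref{cor:schwarz}).

\medskip
Our starting point is the compactly supported eigenfunction of Filonov
\cite{Filonov}. One can pack $c\kappa^3$ copies of it into a subdomain. This
alone says nothing about coarse spaces, because these modes have no Cauchy
data on the skeleton. We show that a small change of the refractive index
makes each copy radiate an almost arbitrary boundary pattern, with no
interaction between copies at leading order. Each copy then adds a rank one
term of our choice to the Dirichlet-to-Neumann map. Finally, a homogenization
theorem of Marino and Spagnolo \cite{MarinoSpagnolo} gives smooth isotropic
coefficients, for which unique continuation holds. The closest realization
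theorems that we know are those of Camar-Eddine and Seppecher \cite{CES} for
diffusion and of Milton and Seppecher \cite{MiltonSeppecher} for networks at
a given frequency. They put no bound on the contrast, whereas such a bound is
the whole issue here.

The examples are finely tuned, and we give no bound on the derivatives of
their coefficients. They concern the continuous problem and are not meant to
describe a discretization with a few points per wavelength. We also show that
fine tuning is necessary. Rank $O(\kappa^{d-1}\log\kappa)$ is enough as soon
as $\kappa^2$ keeps a polynomial distance from the local Dirichlet spectra.
In the plane, for the operator $\Delta+\kappa^2b(x)$, rank
$O(\kappa\log^{3/2}\kappa)$ is enough with no such condition. This last bound
relies on the work of Logunov, Malinnikova, Nadirashvili and Nazarov on the
Landis conjecture \cite{LMNN}.

\medskip
Sections \ref{sec:pb} and \ref{sec:skel} introduce the boundary value problem
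and its skeleton formulation. Section \ref{sec:size} defines $r_n$ and bounds
it from above. The realization theorem is established in Section
\ref{sec:real}. We apply it to GOSM in Section \ref{sec:vol} and turn to
other Schwarz methods in Section \ref{sec:other}. The last section contains
the two area laws.

\section{Wave propagation problem}\label{sec:pb}

By a domain we mean a bounded connected Lipschitz open subset of $\RR^d$,
$d\in\{2,3\}$. A \textit{medium} is a pair $(a,b)$ of measurable functions,
where $a$ takes real symmetric matrix values and $b$ real values, such that
\begin{equation*}
  K^{-1}\Id\leq a(x)\leq K\,\Id,\qquad K^{-1}\leq b(x)\leq K
\end{equation*}
almost everywhere for some $K\geq1$. We then say that its \textit{contrast} is
at most $K$. The medium is \textit{isotropic} if $a$ is scalar, and
\textit{smooth} if $a$ and $b$ are $\mathscr{C}^\infty$ up to the boundary.
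Given a domain $\Omega$, a frequency $\kappa>0$ and an impedance
$\kappa_*\geq0$, we consider the problem
\begin{equation}\label{eq:bvp}
  \begin{aligned}
    &\text{Find}\;u\in H^1(\Omega)\;\text{such that}\\
    &\dive(a\nabla u)+\kappa^2b\,u=-f\quad\text{in}\;\Omega,\\
    &\bn\cdot a\nabla u-i\kappa_*u=0\quad\text{on}\;\partial\Omega.
  \end{aligned}
\end{equation}
Duality pairings and adjoints involve no complex conjugation. For a domain
$\omega\subset\Omega$ we set
\begin{equation*}
  q_\omega(u,v):=\int_\omega a\nabla u\cdot\nabla v-\kappa^2b\,uv\,dx,\qquad
  \Vert u\Vert_{\kappa,\omega}^2:=\Vert\nabla u\Vert_{L^2(\omega)}^2
  +\kappa^2\Vert u\Vert_{L^2(\omega)}^2 .
\end{equation*}
We write $q_\omega^+$ for the form obtained by changing $-\kappa^2$ into
$+\kappa^2$. The space of local solutions is
$\mathscr{H}(\omega):=\{u\in H^1(\omega),\;q_\omega(u,v)=0\;\forall v\in
H^1_0(\omega)\}$. If the Dirichlet problem in $\omega$ is well posed, the
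Dirichlet-to-Neumann map
$\Lambda_\omega:H^{1/2}(\partial\omega)\to H^{-1/2}(\partial\omega)$ is
defined by
\begin{equation*}
  \langle\Lambda_\omega(u\vert_{\partial\omega}),v\vert_{\partial\omega}\rangle
  =q_\omega(u,v)\qquad\forall u\in\mathscr{H}(\omega),\;v\in H^1(\omega).
\end{equation*}
In other words, it is the Schur complement of $q_\omega$ after elimination of
$H^1_0(\omega)$. The same definition applied to $q_\omega^+$ gives a coercive
operator $\mT_\omega$. Both maps are \textit{real symmetric}: they commute
with complex conjugation and coincide with their adjoints.

Two classical facts will be used several times.
\begin{itemize}
\item[\textbf{a)}] \textbf{Unique continuation.} If $a$ is smooth and $b$ is
  bounded on a connected open set, a solution that vanishes on a non-empty
  open subset vanishes identically \cite[\S17.2]{Hormander}.
\item[\textbf{b)}] \textbf{Removal of a kernel.} Let $q,e$ be bounded real
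  symmetric forms on a Hilbert space, with $q$ coercive up to a compact
  perturbation and $e$ definite on $\ker q$. Then $q+se$ is non-degenerate
  for small $s\neq0$. Indeed its Schur complement on $\ker q$ is
  $se+O(s^2)$.
\end{itemize}

\section{Skeleton formulation}\label{sec:skel}

We recall the setting of \cite{Claeys26}, with the reference impedance of
that paper adapted to the medium. Fix a partition of $\Omega$ into
non-overlapping domains $\Omega_1,\dots,\Omega_J$, $J\geq2$, with skeleton
$\Sigma=\cup_j\partial\Omega_j$. Set $\mbH(\Omega)=\prod_jH^1(\Omega_j)$ and
$\mbH(\Sigma)=\prod_jH^{1/2}(\partial\Omega_j)$, and let
$\mB:\mbH(\Omega)\to\mbH(\Sigma)$ be the trace operator. If $v$ is the trace
on $\Sigma$ of a function of $H^1(\Omega)$, write
$\mR v=(v\vert_{\partial\Omega_j})_j$. Define
$\mA,\mA_+:\mbH(\Omega)\to\mbH(\Omega)'$ by
\begin{equation*}
  \langle\mA\bu,\boldsymbol{v}\rangle=\sum_j\Big(q_{\Omega_j}(u_j,v_j)
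  -i\kappa_*\int_{\partial\Omega_j\cap\partial\Omega}u_jv_j\,ds\Big),\qquad
  \langle\mA_+\bu,\boldsymbol{v}\rangle=\sum_jq^+_{\Omega_j}(u_j,v_j).
\end{equation*}
The impedance $\mT:=\diag(\mT_{\Omega_j})$ satisfies
$\mT^{-1}=\mB\mA_+^{-1}\mB^*$. The spaces $\mbH(\Omega)$ and $\mbH(\Sigma)'$
carry the norms $\Vert\bu\Vert_{\mA_+}^2=\langle\mA_+\bu,\overline{\bu}\rangle$
and $\Vert\bp\Vert_{\mT^{-1}}^2=\langle\mT^{-1}\bp,\overline{\bp}\rangle$. The
exchange and scattering operators are
\begin{equation*}
  \Pi:=2\mT\mR(\mR^*\mT\mR)^{-1}\mR^*-\Id,\qquad
  \mS:=\Id+2i\mT\mB(\mA-i\mB^*\mT\mB)^{-1}\mB^* .
\end{equation*}
The first is a self-adjoint involution of $\mbH(\Sigma)'$ and the second is a
contraction. We call a medium \textit{admissible} at the frequency $\kappa$
if \eqref{eq:bvp} is well posed and $\mA-i\mB^*\mT\mB$ is invertible. The
GOSM formulation of \eqref{eq:bvp}, see \cite{Claeys23,Claeys26}, reads
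\begin{equation}\label{eq:skel}
  \mL\bp=\bff\quad\text{in}\;\mbH(\Sigma)',\qquad\text{where}\quad\mL:=\Id+\Pi\mS .
\end{equation}
The first order preconditioner is $\mP_0:=(\Id-i\Pi)/2=(\Id+i\Pi)^{-1}$. It
has norm $1/\sqrt2$ and satisfies
\begin{equation}\label{eq:LP0}
  \mL\mP_0=\Id+\Pi(\mS-i\Id)\mP_0 .
\end{equation}
The next lemma is the observation of \cite{Claeys26}. We repeat the argument
because our coefficients are variable.

\begin{lem}\label{lem:compact}\quad\\
  Assume that the medium is admissible. For $\bp\in\mbH(\Sigma)'$, set
  $\bu=(\mA-i\mB^*\mT\mB)^{-1}\mB^*\bp$ and
  $\bu_+=(\mA_+-i\mB^*\mT\mB)^{-1}\mB^*\bp$. Then
  \begin{equation}\label{eq:diff}
    (\mS-i\Id)\bp=2i\mT\mB(\bu-\bu_+),\qquad
    (\mA_+-i\mB^*\mT\mB)(\bu-\bu_+)=(\mA_+-\mA)\bu .
  \end{equation}
  Moreover $\mS-i\Id$ is compact and $\mL$ is invertible.
\end{lem}
\begin{pf}
  From $\mT^{-1}=\mB\mA_+^{-1}\mB^*$ we get $(1-i)\mT\mB\bu_+=\bp$, so that
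  $\bp+2i\mT\mB\bu_+=i\bp$. This gives the first identity, and the second is
  immediate. Since $\mA_+-\mA$ is compact, so is $\mS-i\Id$, and $\mL$ is
  Fredholm of index zero.

  Suppose that $\mL\bp=0$ and set $\bq=\bp+i\mT\mB\bu$, so that
  $\mA\bu=\mB^*\bq$. Then $(\Id+\Pi)\bq=i(\Id-\Pi)\mT\mB\bu$. The two sides
  lie in different eigenspaces of $\Pi$, so both vanish. This means that
  $\mR^*\bq=0$ and $\mB\bu\in\mathrm{Im}(\mR)$. Hence $\bu$ solves
  \eqref{eq:bvp} with $f=0$, which gives $\bu=0$ and $\bp=0$.
\end{pf}

Suppose now that the Dirichlet problem is well posed in each subdomain. Set
$\Lambda=\diag(\Lambda_{\Omega_j})$, and let $\widehat\Lambda$ be the sum of
$\Lambda$ and of the operator associated with the form
$-i\kappa_*\sum_j\int_{\partial\Omega_j\cap\partial\Omega}u_jv_j\,ds$. The
imaginary part of $\widehat\Lambda-i\mT$ is at most $-\mT$. Hence this
operator is invertible, so is $\mA-i\mB^*\mT\mB$, and
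\begin{equation}\label{eq:cayley}
  \mS=(\widehat\Lambda+i\mT)(\widehat\Lambda-i\mT)^{-1}.
\end{equation}
The medium is then admissible if and only if $\mR^*\widehat\Lambda\mR$ is
invertible. Formula \eqref{eq:cayley} and the definitions of $\Pi,\mL,\mP_0$
make sense for any pair $(\Lambda,\mT)$ of real symmetric operators with
$\mT$ coercive, whether or not it comes from a medium. All these operators
depend continuously on $(\Lambda,\mT)$ in operator norm.

\section{Minimal size of a coarse space}\label{sec:size}

A two-level preconditioner for \eqref{eq:skel} is an operator $\mP=\mP_0+\mF$
where $\mF$ is bounded and has finite rank. The preconditioner
$(\Id+\Pi\mS_r)^{-1}$ of \cite{Claeys26}, in which $\mS_r-i\Id$ has rank $r$,
has this form with $\mathrm{rank}(\mF)\leq r$. For an initial residual
$\bff$, set
\begin{equation*}
  \res_n(\mL\mP,\bff):=\min_{Q\in\mathbb{P}_n,\;Q(0)=1}
  \Vert Q(\mL\mP)\bff\Vert_{\mT^{-1}},
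\end{equation*}
where $\mathbb{P}_n$ is the space of polynomials of degree at most $n$. This
is the norm of the $n$-th residual of right preconditioned GMRes. It is also
a lower bound for the residual of \eqref{eq:skel} after $n$ steps of left
preconditioned or restarted GMRes, whose iterates lie in the same affine
space. For an admissible medium and $n\geq1$ we define
\begin{equation}\label{eq:rn}
  r_n:=\min\big\{\mathrm{rank}(\mF),\;\;
  \res_n(\mL(\mP_0+\mF),\bff)\leq\tfrac12\Vert\bff\Vert_{\mT^{-1}}
  \;\;\forall\bff\in\mbH(\Sigma)'\big\}.
\end{equation}
Clearly $r_n\leq r_1$. All our upper bounds go through a local quantity. Let
$\nu_\omega(\eps)$ be the least codimension of a subspace of
$\mathscr{H}(\omega)$ on which
\begin{equation}\label{eq:nu}
  \kappa\Vert u\Vert_{L^2(\omega)}\leq\eps\Vert u\Vert_{\kappa,\omega}.
\end{equation}
The subspace may be taken closed, since \eqref{eq:nu} passes to the closure.

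\begin{prop}\label{prop:upper}\quad\\
  Let $K\geq1$. There are $\eps_0,C>0$, depending only on $K$ and on the
  partition, such that for $\kappa\geq2$, $\kappa_*\leq K\kappa$ and any
  admissible medium of contrast at most $K$,
  \begin{equation*}
    r_1\leq\sum_{j=1}^J\nu_{\Omega_j}(\eps_0)\leq C\kappa^d .
  \end{equation*}
\end{prop}
\begin{pf}
  We use the notation of Lemma \ref{lem:compact}, where
  $u_j\in\mathscr{H}(\Omega_j)$. Let $\eps\leq1$. For $\bp$ in a closed
  subspace $V$ of codimension at most $\sum_j\nu_{\Omega_j}(\eps)$, each
  $u_j$ satisfies \eqref{eq:nu}. The trace inequality
  $\Vert v\Vert^2_{L^2(\partial\omega)}\leq
  C\Vert v\Vert_{L^2(\omega)}\Vert v\Vert_{\kappa,\omega}$ then gives
  \begin{equation*}
    \vert\langle(\mA_+-\mA)\bu,\boldsymbol{v}\rangle\vert\leq
    C\sqrt\eps\,\Vert\bu\Vert_{\mA_+}\Vert\boldsymbol{v}\Vert_{\mA_+}
    \qquad\forall\boldsymbol{v}\in\mbH(\Omega).
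  \end{equation*}
  Choose $\eps=\eps_0$ so that $C\sqrt{\eps_0}\leq1/8$. As the real part of
  $\mA_+-i\mB^*\mT\mB$ is $\mA_+$, we obtain
  $\Vert\bu-\bu_+\Vert_{\mA_+}\leq\Vert\bu\Vert_{\mA_+}/8$ and
  $\Vert\bu_+\Vert_{\mA_+}\leq\Vert\bp\Vert_{\mT^{-1}}$. Thus
  $\Vert\bu\Vert_{\mA_+}\leq2\Vert\bp\Vert_{\mT^{-1}}$, and \eqref{eq:diff}
  yields $\Vert(\mS-i\Id)\bp\Vert_{\mT^{-1}}\leq\Vert\bp\Vert_{\mT^{-1}}/2$ on
  $V$.

  Let $\mathcal{P}$ be the orthogonal projector onto $V$ and take
  $\mF=-\mL^{-1}\Pi(\mS-i\Id)(\Id-\mathcal{P})\mP_0$. By \eqref{eq:LP0},
  $\mL(\mP_0+\mF)-\Id=\Pi(\mS-i\Id)\mathcal{P}\mP_0$ has norm less than
  $1/2$. This proves the first inequality. Next, \eqref{eq:nu} holds whenever
  $u$ is orthogonal to the eigenfunctions of the Neumann Laplacian in $\omega$
  with eigenvalue below $(\kappa/\eps)^2$. By Weyl's law there are at most
  $C(\kappa/\eps)^d$ of them.
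\end{pf}

The correction used in this proof involves $\mL^{-1}$. It shows which rank is
sufficient, and is not meant as an algorithm.

\section{Prescribing a Dirichlet-to-Neumann map}\label{sec:real}

In this section $d=3$, the frequency $\kappa$ is fixed and all functions are
real valued. We consider a domain $\omega$, an open ball $D$ of radius
$\varrho$ with $\overline{D}\subset\omega$, and a smooth isotropic
\textit{background} medium on $\omega$ that equals $(1,1)$ in $D$. A
\textit{filling} is a medium on $\omega$ that coincides with the background
outside a compact subset of $D$.

\subsection{A reference medium}

We start from the following result of Filonov \cite{Filonov}. See \cite{KLP}
for an account of the constructions of Pli\'s and Miller that precede it.

\begin{thm}[Filonov]\quad\\
  There are a H\"older continuous, symmetric, positive definite matrix field
  $a_F$ on $\RR^3$, a number $\lambda>0$ and a non-zero compactly supported
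  function $\phi_F\in\mathscr{C}^1(\RR^3)$ such that
  $\dive(a_F\nabla\phi_F)+\lambda\phi_F=0$.
\end{thm}

After a dilation we may assume that $\lambda=1$. We need a version of this
example that cannot be split into smaller pieces, and in which the medium is
homogeneous wherever the solution vanishes.

\begin{lem}\label{lem:cell}\quad\\
  There is a non-zero compactly supported $\phi\in\mathscr{C}^1(\RR^3)$ with
  the following property. Set $U=\{\phi\neq0\}$, and let $\tilde a=a_F$ in
  $U$ and $\tilde a=\Id$ elsewhere. Then the solutions $z\in H^1(\RR^3)$ of
  $\dive(\tilde a\nabla z)+z=0$ such that $z=0$ a.e.\ outside $U$ and $z/\phi$
  is locally constant in $U$ are exactly the multiples of $\phi$.
\end{lem}
\begin{pf}
  Let $\mathcal{Y}$ be the space of the $H^1$ solutions of
  $\dive(a_F\nabla z)+z=0$ that vanish a.e.\ where $\phi_F=0$ and are
  proportional to $\phi_F$ on each component of $\{\phi_F\neq0\}$. It is
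  contained in a Dirichlet eigenspace of a ball, so it is finite
  dimensional. Its elements are $\mathscr{C}^1$ by Schauder theory. For
  $z\in\mathcal{Y}$, let $\mathcal{Y}(z)$ be the subspace of the elements
  that vanish a.e.\ where $z$ does. Choose $\phi\in\mathcal{Y}\setminus\{0\}$
  with $\dim\mathcal{Y}(\phi)$ minimal. If this dimension were at least $2$,
  some non-zero $z\in\mathcal{Y}(\phi)$ would vanish on a component of
  $\{\phi_F\neq0\}$ on which $\phi$ does not. We would then have
  $\mathcal{Y}(z)\subsetneq\mathcal{Y}(\phi)$, a contradiction. Hence
  $\mathcal{Y}(\phi)=\RR\phi$.

  The gradient of an $H^1$ function vanishes a.e.\ on its zero set. So a
  function that vanishes a.e.\ outside $U$ solves the equation with
  $\tilde a$ if and only if it solves it with $a_F$. Therefore $\phi$ is a
  solution as in the statement, and every such solution belongs to
  $\mathcal{Y}(\phi)$.
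\end{pf}

Fix $R_0$ with $\overline{U}\subset B(0,R_0)$. There is an absolute constant
$c_0>0$ such that, for any integer $m$ with
\begin{equation}\label{eq:m}
  1\leq m\leq c_0(\kappa\varrho)^3,
\end{equation}
one can find $m$ balls $B_k=B(x_k,R_0/\kappa)$ with disjoint closures
contained in $D$. Set $\phi_k(x)=\phi(\kappa(x-x_k))$, $U_k=\{\phi_k\neq0\}$
and $Z=\spn\{\phi_1,\dots,\phi_m\}$.

\begin{lem}\label{lem:ref}\quad\\
  There is a filling $(a_0,b_0)$, whose contrast in $D$ is bounded by an
  absolute constant, with the following properties.
  \begin{itemize}
  \item[(i)] It coincides with the background outside $\cup_kB_k$, and
    $a_0=\Id$ in each $B_k\setminus U_k$.
  \item[(ii)] Its form $q$ satisfies $q(z,v)=0$ for all $z\in Z$ and
    $v\in H^1(\omega)$.
  \item[(iii)] The kernel of $q$ in $H^1_0(\omega)$ is exactly $Z$.
  \end{itemize}
\end{lem}
\begin{pf}
  Let $q'$ be the form of the filling $(a',b')$ that equals
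  $(\tilde a(\kappa(x-x_k)),1)$ in $B_k$ and the background elsewhere. It
  satisfies (i) and (ii), but its kernel $Z'$ in $H^1_0(\omega)$ may be
  larger than $Z$. Consider the non-negative forms
  \begin{equation*}
    e_0(u,v)=\sum_k\int_{B_k\setminus U_k}uv\,dx,\qquad
    e_\chi(u,v)=\int\chi\,\phi_k^2\,a'\nabla(u/\phi_k)\cdot\nabla(v/\phi_k)\,dx,
  \end{equation*}
  where $1\leq k\leq m$ and $0\leq\chi\in\mathscr{C}^\infty_0(U_k)$. They
  vanish when one argument belongs to $Z$. Testing the equation of $\phi_k$
  with $\chi uv/\phi_k$ gives, first for smooth $u,v$ and then by density,
  \begin{equation*}
    e_\chi(u,v)=\int\chi\,a'\nabla u\cdot\nabla v+
    \Big(\frac{a'\nabla\phi_k\cdot\nabla\chi}{\phi_k}-\kappa^2\chi\Big)uv\,dx .
  \end{equation*}
  Adding a small multiple of one of these forms to $q'$ is therefore a
  uniformly small change of the coefficients that preserves (i) and (ii).

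  Let $z\in Z'$ satisfy $e_0(z,z)=0$ and $e_\chi(z,z)=0$ for all $\chi$. Then
  $z$ vanishes in $B_k\setminus U_k$, which contains a spherical shell
  adjacent to $\partial B_k$. By unique continuation, $z$ vanishes outside the
  balls. Each function $z\mathbf{1}_{B_k}$ is thus a solution, and $z/\phi_k$
  is locally constant in $U_k$. Lemma \ref{lem:cell} gives $z\in Z$. As $Z'$
  is finite dimensional, there is a finite sum $e$ of the above forms such
  that $e(z,z)>0$ for all $z\in Z'\setminus Z$. By fact b) of Section
  \ref{sec:pb}, applied on a closed complement of $Z$ in $H^1_0(\omega)$, the
  form $q=q'+se$ satisfies (iii) for small $s>0$.
\end{pf}

Fix a closed complement $X$ of $Z$ in $H^1_0(\omega)$. The form $q$ is
non-degenerate on $X$. Together with (ii), this has two consequences. First,
for each $f\in L^2(\omega)$ orthogonal to $Z$ there is a unique $\mG f\in X$
such that
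\begin{equation*}
  q(\mG f,y)=\int_\omega fy\,dx\qquad\forall y\in H^1_0(\omega).
\end{equation*}
Second, there is a bounded lifting
$\mE:H^{1/2}(\partial\omega)\to H^1(\omega)$ such that $q(\mE v,y)=0$ for all
$y\in H^1_0(\omega)$. We define the reference map $\Lambda_0$ by
$\langle\Lambda_0v,v'\rangle=q(\mE v,\mE v')$, and we write $\mT_0$ for the
operator $\mT_\omega$ of the medium $(a_0,b_0)$.

\subsection{Coupling the cells to the boundary}

A change of $b_0$ inside $U_k$ turns $\phi_k$ into a source. We shall use the
sources
\begin{equation*}
  \mathcal{F}_k:=\Big\{w\phi_k,\;\;w\in\mathscr{C}^\infty_0(U_k),\;
  \int w\phi_k^2\,dx=0\Big\},
\end{equation*}
which are orthogonal to $Z$. A source $f$ is seen from the boundary through
the functional $\mE^*f\in H^{-1/2}(\partial\omega)$ given by
$v\mapsto\int f\,\mE v\,dx$. Two sources $f,f'$ interact through the
symmetric expression $\int f\,\mG f'\,dx$. The next lemma, a duality argument
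of Runge type, shows that these two effects can be controlled separately.

\begin{lem}\label{lem:runge}\quad\\
  Let $1\leq k\leq m$ and let $f_l\in\mathcal{F}_l$ be given for $l<k$.
  \begin{itemize}
  \item[(i)] The set
    $\{\mE^*f,\;f\in\mathcal{F}_k,\;\int f\,\mG f_l\,dx=0\;\forall l<k\}$ is
    dense in $H^{-1/2}(\partial\omega)$.
  \item[(ii)] If $\mE^*f_1,\dots,\mE^*f_{k-1}$ are linearly independent, then
    $f\mapsto(\int f\,\mG f_l\,dx)_{l<k}$ maps $\mathcal{F}_k$ onto
    $\RR^{k-1}$.
  \end{itemize}
\end{lem}
\begin{pf}
  Let $v\in H^{1/2}(\partial\omega)$ and $h=\sum_{l<k}\beta_lf_l$, and suppose
  that $\mE v+\mG h$ is orthogonal to $\mathcal{F}_k$. We claim that $v=0$ and
  $\mE^*h=0$.

  The assumption means that $y:=\mE v+\mG h-\beta\phi_k$ vanishes in $U_k$
  for some $\beta\in\RR$. The function $y$ solves the homogeneous equation in
  the connected open set $\omega\setminus\cup_{l\neq k}\overline{B}_l$. Since
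  $\nabla y=0$ in $U_k$, it still does so when $a_0$ is replaced by $\Id$ in
  $U_k$. By Lemma \ref{lem:ref}(i), the leading coefficient is then that of
  the background, which is smooth. Unique continuation shows that $y=0$ in
  the whole set, and in particular near $\partial\omega$. Taking the trace
  gives $v=0$. As $y$ and $h$ have compact support in $\omega$, the identity
  $q(y,y')=\int hy'\,dx$ extends from $y'\in H^1_0(\omega)$ to all
  $y'\in H^1(\omega)$. For $y'=\mE v'$ its left hand side vanishes, because
  $y\in H^1_0(\omega)$. So $\mE^*h=0$ and the claim is proved.

  If $v$ annihilates the set in (i), then the functional
  $f\mapsto\int f\,\mE v\,dx$ on $\mathcal{F}_k$ is a linear combination of
  the functionals $f\mapsto\int f\,\mG f_l\,dx$, and the claim gives $v=0$.
  If $(\beta_l)$ annihilates the range in (ii), the claim gives
  $\sum\beta_l\mE^*f_l=0$, hence $\beta_l=0$ for all $l$.
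\end{pf}

Fix $\zeta_k\in\mathscr{C}^\infty_0(U_k)$ with $\int\zeta_k\phi_k^2\,dx=1$.
Given sources $f_k=w_k\phi_k\in\mathcal{F}_k$ and real numbers $\tau_k$, we
consider for small $t>0$ the filling $(a_0,b_0-\kappa^{-2}W_t)$, where
\begin{equation}\label{eq:Wt}
  W_t:=\sum_{k=1}^m(t\,w_k+t^2\tau_k\zeta_k).
\end{equation}
Its form is $q_t(u,u')=q(u,u')+\int W_t\,uu'\,dx$. Set $g_k=\mE^*f_k$ and
define a symmetric $m\times m$ matrix $M$ by
\begin{equation}\label{eq:M}
  M_{kl}:=\tau_k\delta_{kl}-\int f_k\,\mG f_l\,dx .
\end{equation}
Every $u\in H^1(\omega)$ can be written in a unique way as
\begin{equation}\label{eq:coord}
  u=\mE v+y+\sum_{k=1}^m\xi_k(t^{-1}\phi_k-\mG f_k),\qquad
  (v,y,\xi)\in H^{1/2}(\partial\omega)\times X\times\RR^m .
\end{equation}
Below, $g\otimes g'$ stands for the operator $v\mapsto\langle g',v\rangle g$.

\begin{lem}\label{lem:limit}\quad\\
  In the coordinates \eqref{eq:coord} we have, as $t\to0$,
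  \begin{equation}\label{eq:limit}
    q_t(u,u)=\langle\Lambda_0v,v\rangle+2\sum_k\xi_k\langle g_k,v\rangle
    +\xi^\top M\xi+q(y,y)+O(t),
  \end{equation}
  where $O(t)$ refers to the norm of quadratic forms in $(v,y,\xi)$. It is
  uniform when $\Vert w_k\Vert_{L^\infty}$ and $\tau_k$ remain bounded. If
  $M$ is invertible, the Dirichlet problem for $q_t$ is well posed for small
  $t$, and its Dirichlet-to-Neumann map converges in norm to
  \begin{equation*}
    \Lambda_0-\sum_{k,l}(M^{-1})_{kl}\,g_k\otimes g_l .
  \end{equation*}
\end{lem}
\begin{pf}
  Set $f=\sum_k\xi_kf_k$, $z=\sum_k\xi_k\phi_k$ and $u_0=\mE v+y-\mG f$, so
  that $u=u_0+t^{-1}z$. By Lemma \ref{lem:ref}(ii),
  \begin{equation*}
    q(u,u)=q(u_0,u_0)=\langle\Lambda_0v,v\rangle+q(y,y)-2\int fy\,dx
    +\int f\,\mG f\,dx .
  \end{equation*}
  The sets $U_k$ are disjoint and $\int w_k\phi_k^2\,dx=0$, so
  $t^{-2}\int W_tz^2\,dx=\sum_k\tau_k\xi_k^2$. We also have
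  $t^{-1}W_tz=f+O(t\vert\xi\vert)$ in $L^2(\omega)$. Hence
  \begin{equation*}
    \int W_tu^2\,dx=\sum_k\tau_k\xi_k^2+2\int f\,(\mE v+y-\mG f)\,dx+O(t).
  \end{equation*}
  Adding the two identities gives \eqref{eq:limit}. The space $H^1_0(\omega)$
  corresponds to $v=0$, and the limit form $q(y,y)+\xi^\top M\xi$ is
  non-degenerate when $M$ is invertible. In that case the Schur complement
  obtained by eliminating $(y,\xi)$ passes to the limit, which is the last
  assertion.
\end{pf}

\subsection{Smooth isotropic media}

The fillings built so far are anisotropic and discontinuous. We remove both
features by homogenization. Recall that a sequence $a_\ell$ of uniformly
bounded contrast $G$-converges to $a$ if, for every $f\in H^{-1}(\omega)$, the
solutions in $H^1_0(\omega)$ of $-\dive(a_\ell\nabla u)=f$ converge weakly to
the solution for $a$. On a class of bounded contrast this convergence is
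compact, metrizable and local, and it is implied by convergence almost
everywhere. Moreover, if $u_\ell\rightharpoonup u$ in $H^1(\omega)$ and
$\dive(a_\ell\nabla u_\ell)$ converges in $L^2(\omega)$, then its limit is
$\dive(a\nabla u)$. See \cite[Chap.1]{Allaire} for these facts. The theorem
of Marino and Spagnolo \cite{MarinoSpagnolo} states that any symmetric matrix
field of contrast at most $K$ is a $G$-limit of scalar fields whose contrast
is bounded in terms of $K$ and $d$ only.

We say that media $(a_\ell,b_\ell)$ \textit{converge} to $(a,b)$ if they have
uniformly bounded contrast, coincide with $(a,b)$ outside a fixed ball whose
closure lies in $\omega$, and if $a_\ell$ $G$-converges to $a$ while
$b_\ell\to b$ almost everywhere. Part (ii) below is in the spirit of
\cite{FKR}.

\begin{lem}\label{lem:smooth}\quad
  \begin{itemize}
  \item[(i)] Any filling of contrast at most $K$ in $D$ is a limit of smooth
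    isotropic fillings whose contrast in $D$ is bounded in terms of $K$ only.
  \item[(ii)] If media converge, their operators $\mT_\omega$ converge in
    norm. If in addition the limit Dirichlet problem is well posed, then so
    are the approximating ones for large $\ell$, and the operators
    $\Lambda_\omega$ converge in norm.
  \end{itemize}
\end{lem}
\begin{pf}
  (i) Take a smaller concentric ball $D'\subset D$ outside which the filling
  equals the background. Apply the theorem of Marino and Spagnolo in $D'$ and
  extend the scalar fields by the background. By compactness and locality,
  they $G$-converge in $\omega$. Mollify them, as well as $b$, near
  $\overline{D'}$. Metrizability allows us to extract a diagonal sequence.

  (ii) We treat $\Lambda_\omega$, the proof for $\mT_\omega$ being the same.
  If $u_\ell$ solves the equation for $(a_\ell,b_\ell)$ and
  $u_\ell\rightharpoonup u$ in $H^1(\omega)$, then $b_\ell u_\ell\to bu$ in
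  $L^2(\omega)$, so $u$ solves the limit equation. It follows that, for large
  $\ell$, all solutions obey
  $\Vert u\Vert_{H^1(\omega)}\leq C\Vert u\Vert_{H^{1/2}(\partial\omega)}$.
  Indeed, otherwise there would be solutions of norm $1$ with traces tending
  to $0$. Their weak limits would vanish, so they would tend to $0$ in
  $L^2(\omega)$, and then in $H^1(\omega)$ by the energy identity.

  Now let $v_\ell$ be any bounded sequence of traces, and let
  $u_\ell,u'_\ell$ be the solutions with trace $v_\ell$ for $(a_\ell,b_\ell)$
  and $(a,b)$. Along any subsequence on which both converge weakly, they have
  the same limit. Hence $u_\ell-u'_\ell\to0$ in $L^2(\omega)$. This
  difference has zero trace and solves a fixed equation outside a fixed ball.
  By Caccioppoli's inequality it tends to $0$ in $H^1$ near $\partial\omega$,
  so its conormal derivative tends to $0$ in $H^{-1/2}(\partial\omega)$. As
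  $v_\ell$ was arbitrary, the convergence holds in operator norm.
\end{pf}

We can now state the realization theorem.

\begin{thm}\label{thm:real}\quad\\
  There are absolute constants $c_0>0$ and $K_0\geq2$ with the following
  property. Let $d=3$, let $m$ satisfy \eqref{eq:m}, and let
  $\Lambda_0,\mT_0$ be the reference maps defined above. For every real
  symmetric operator $\mY:H^{1/2}(\partial\omega)\to H^{-1/2}(\partial\omega)$
  of rank at most $m$, there is a sequence of smooth isotropic fillings, of
  contrast at most $K_0/2$ in $D$ and with well posed Dirichlet problems, along
  which
  \begin{equation*}
    \Lambda_\omega\to\Lambda_0+\mY\quad\text{and}\quad\mT_\omega\to\mT_0
    \qquad\text{in operator norm.}
  \end{equation*}
\end{thm}
\begin{pf}
  Write $\mY=\sum_{k=1}^ms_k\,h_k\otimes h_k$ with $s_k=\pm1$ and
  $h_k\in H^{-1/2}(\partial\omega)$, possibly zero. By Lemma
  \ref{lem:runge}(i) we can choose $f_1,\dots,f_m$ in turn so that
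  $g_k=\mE^*f_k$ is as close to $h_k$ as we wish and
  $\int f_k\,\mG f_l\,dx=0$ for $l<k$. The matrix $M$ is then diagonal, and we
  choose $\tau_k$ so that $M_{kk}=-s_k$. By Lemma \ref{lem:limit}, the
  Dirichlet-to-Neumann map of $(a_0,b_0-\kappa^{-2}W_t)$ tends to
  $\Lambda_0+\sum_ks_k\,g_k\otimes g_k$ as $t\to0$. Since $W_t\to0$
  uniformly, the operators $\mT_\omega$ tend to $\mT_0$, and for small $t$ the
  contrast in $D$ is at most twice that of $(a_0,b_0)$. It remains to fix a
  small $t$ and apply Lemma \ref{lem:smooth}.
\end{pf}

\section{Volume law for GOSM}\label{sec:vol}

We return to the partition of $\Omega\subset\RR^3$. Choose balls $D_j$ of a
common radius $\varrho$ with $\overline{D}_j\subset\Omega_j$. Choose also a
smooth isotropic background medium on $\Omega$, of contrast at most $K_0$,
that equals $(1,1)$ in these balls and near $\Sigma$. The homogeneous medium
is the main example.

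\begin{thm}\label{thm:vol}\quad\\
  Let $d=3$, $J\geq2$, $\kappa>0$, $\kappa_*\geq0$ and $0<\eps<1/2$. Let
  $n\geq1$ and $r\geq0$ be integers such that
  \begin{equation}\label{eq:nr}
    2(n+1)(nr+1)\leq c_0(\kappa\varrho)^3 .
  \end{equation}
  Then the background can be modified inside the balls $D_j$ into an
  admissible smooth isotropic medium of contrast at most $K_0$ with the
  following property. For every operator $\mF$ of rank at most $r$ there is
  $\bff\neq0$ such that
  \begin{equation}\label{eq:stag}
    \res_n(\mL(\mP_0+\mF),\bff)\geq(1-\eps)\Vert\bff\Vert_{\mT^{-1}} .
  \end{equation}
  In particular $r_n>r$ for this medium.
\end{thm}
\begin{pf}
  Set $s=nr+1$ and $m=2(n+1)s$. We apply Section \ref{sec:real} in each
  subdomain, and denote by $\Lambda_{0,j},\mT_{0,j}$ the reference maps and
  by $\mT_0$ the operator $\diag(\mT_{0,j})$.

  \medskip\noindent\textit{Step 1: a limit operator with prescribed
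  eigenvectors.} Since $J\geq2$, the traces on $\Sigma$ of the real functions
  of $H^1_0(\Omega)$ form an infinite dimensional space. We pick in it, one
  after the other, non-zero elements $v^\alpha$ indexed by $\alpha=(k,l)$,
  $0\leq k\leq n$, $1\leq l\leq s$, whose restrictions $v^\alpha_j$ to
  $\partial\Omega_j$ satisfy
  \begin{equation*}
    \langle\mT_{0,j}v^\alpha_j,v^\beta_j\rangle=0\qquad
    \text{for all $j$ and all $\alpha\neq\beta$.}
  \end{equation*}
  Each choice is subject to finitely many linear conditions only. After
  normalization, the vectors $\bp^\alpha:=\mT_0\mR v^\alpha$ are orthonormal
  for $\mT_0^{-1}$.

  Let $\mathcal{P}_{j,k}$ be the $\mT_{0,j}$-orthogonal projector onto
  $\spn\{v_j^{(k,l)},1\leq l\leq s\}$, let
  $\mathcal{P}_j=\sum_k\mathcal{P}_{j,k}$, and set
  \begin{equation*}
    \Lambda_{\infty,j}:=\sum_{k=0}^nk\,\mT_{0,j}\mathcal{P}_{j,k}
    +(\Id-\mathcal{P}_j)^*\Lambda_{0,j}(\Id-\mathcal{P}_j).
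  \end{equation*}
  This operator is real symmetric. The range of
  $\Lambda_{\infty,j}-\Lambda_{0,j}$ is contained in the sum of the ranges of
  $\mathcal{P}_j^*$ and $\Lambda_{0,j}\mathcal{P}_j$, so its rank is at most
  $2(n+1)s=m$. With $\Lambda_\infty=\diag(\Lambda_{\infty,j})$ we have
  $\Lambda_\infty\mR v^\alpha=k\,\bp^\alpha$. The same holds for
  $\widehat\Lambda_\infty$, because $v^\alpha$ vanishes on $\partial\Omega$.
  For the operators attached to the pair $(\Lambda_\infty,\mT_0)$, formula
  \eqref{eq:cayley} and the definition of $\Pi$ give
  \begin{equation*}
    \mS\bp^\alpha=\frac{k+i}{k-i}\,\bp^\alpha,\qquad\Pi\bp^\alpha=\bp^\alpha .
  \end{equation*}
  Denoting by $\mN_\infty$ the corresponding operator $\mL\mP_0$, we obtain
  \begin{equation*}
    \mN_\infty\bp^{(k,l)}=z_k\,\bp^{(k,l)},\qquad z_k:=\frac{(1-i)k}{k-i}.
  \end{equation*}
  The numbers $z_0,\dots,z_n$ are distinct and $z_0=0$.

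  \medskip\noindent\textit{Step 2: stagnation on a subspace of dimension
  $s$.} Take positive weights $\theta_0,\dots,\theta_n$ with
  $\sum_k\theta_k^2=1$ and $\theta_0=1-\eps/2$. Let $V$ be the span of the $s$
  orthonormal vectors $\sum_k\theta_k\bp^{(k,l)}$. For $\bff\in V$ and
  $Q\in\mathbb{P}_n$,
  \begin{equation*}
    \Vert Q(\mN_\infty)\bff\Vert_{\mT_0^{-1}}=\vert Q\vert_\theta\,
    \Vert\bff\Vert_{\mT_0^{-1}},\qquad\text{where}\quad
    \vert Q\vert_\theta^2:=\sum_{k=0}^n\theta_k^2\vert Q(z_k)\vert^2 .
  \end{equation*}
  There are $n+1$ nodes, so $\vert\cdot\vert_\theta$ is a norm on
  $\mathbb{P}_n$. Hence
  $\Vert Q(\mN)-Q(\mN_\infty)\Vert\leq
  C\vert Q\vert_\theta\Vert\mN-\mN_\infty\Vert$
  for $\mN$ close to $\mN_\infty$, with $C$ independent of $Q$. There is thus
  an open neighbourhood $\mathcal{V}$ of $(\Lambda_\infty,\mT_0)$ such that,
  for all $(\Lambda,\mT)\in\mathcal{V}$, the operator $\mN=\mL\mP_0$ satisfies
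  \begin{equation}\label{eq:V}
    \Vert Q(\mN)\bff\Vert_{\mT^{-1}}\geq(1-\eps/2)\vert Q\vert_\theta
    \Vert\bff\Vert_{\mT^{-1}}\geq(1-\eps)\vert Q(0)\vert\,\Vert\bff\Vert_{\mT^{-1}}
    \qquad\forall\bff\in V,\;Q\in\mathbb{P}_n .
  \end{equation}

  \medskip\noindent\textit{Step 3: avoiding the coarse correction.} Let
  $(\Lambda,\mT)\in\mathcal{V}$ and let $\mF$ have rank at most $r$. The
  equations $\mF\mN^k\bff=0$, $0\leq k<n$, amount to at most $nr<s$ linear
  conditions, so they have a solution $\bff\in V\setminus\{0\}$. By
  induction, $(\mN+\mL\mF)^k\bff=\mN^k\bff$ for $k\leq n$. Now
  \eqref{eq:stag} follows from \eqref{eq:V}.

  \medskip\noindent\textit{Step 4: the medium.} By Theorem \ref{thm:real},
  there are smooth isotropic fillings of the balls $D_j$ for which
  $(\Lambda,\mT)\in\mathcal{V}$. It remains to make \eqref{eq:bvp} well posed.
  If $\kappa_*>0$, a solution of the homogeneous problem has zero Cauchy data
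  on $\partial\Omega$, and vanishes by unique continuation. If $\kappa_*=0$,
  take a non-zero $\chi\geq0$ in $\mathscr{C}^\infty_0(D_1)$. By unique
  continuation, $\int\chi uv\,dx$ is definite on the kernel of
  \eqref{eq:bvp}. Adding a small multiple of $\chi$ to $b$ removes this
  kernel, keeps the contrast below $K_0$ and keeps $(\Lambda,\mT)$ in
  $\mathcal{V}$.
\end{pf}

The proof also shows how badly $\mS-i\Id$ can resist compression. If the
factor $k$ in the definition of $\Lambda_{\infty,j}$ is replaced by $-1$, the
limit operator satisfies $\mS\bp^\alpha=-i\bp^\alpha$. So there are smooth
isotropic media of contrast at most $K_0$ for which the first
$\lfloor c_0(\kappa\varrho)^3/2\rfloor$ singular values of $\mS-i\Id$ are as
close as we wish to $2$, the largest possible value.

\begin{cor}\label{cor:law}\quad\\
  Let $d=3$ and $J\geq2$. There are $c,C>0$, depending only on the partition,
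  such that for all $\kappa\geq2$, $0\leq\kappa_*\leq K_0\kappa$ and $n\geq1$,
  \begin{equation*}
    \lfloor c\,\kappa^3/n^2\rfloor\leq\sup r_n\leq C\kappa^3 .
  \end{equation*}
  The supremum may be taken over all admissible media of contrast at most
  $K_0$, or only over the smooth isotropic ones.
\end{cor}
\begin{pf}
  The upper bound is Proposition \ref{prop:upper}. Since
  $(n+1)(nr+1)\leq2n^2(r+1)$, Theorem \ref{thm:vol} with the homogeneous
  background gives the lower bound with $c=c_0\varrho^3/4$.
\end{pf}

So far the medium depends on the frequency. This dependence can be removed at
the price of an arbitrarily slowly growing factor.

\begin{cor}\label{cor:single}\quad\\
  Let $d=3$ and $J\geq2$. Let $\kappa_*\geq0$ be any function of $\kappa$, and
  let $g$ be a positive function with $g(\kappa)\to\infty$ as
  $\kappa\to\infty$. There are an isotropic medium of contrast at most $K_0$,
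  smooth except at one point in each subdomain, and frequencies
  $\kappa_n\to\infty$, such that at the frequency $\kappa_n$ the medium is
  admissible and
  \begin{equation*}
    r_n\geq\kappa_n^3/g(\kappa_n).
  \end{equation*}
\end{cor}
\begin{pf}
  Fix points $y_j\in\Omega_j$. We construct smooth isotropic media
  $\mathfrak{m}_n$ and radii $\delta_n$ decreasing to $0$, such that
  $\mathfrak{m}_n=(1,1)$ in $O_n:=\cup_jB(y_j,\delta_n)$. We start from the
  homogeneous medium $\mathfrak{m}_0$ and from $\delta_0$ so small that
  $\overline{B}(y_j,\delta_0)\subset\Omega_j$.

  At stage $n$, choose balls $D_j$ of a common radius with closures in
  $B(y_j,\delta_{n-1})\setminus\{y_j\}$. Then choose $\kappa_n\geq n$ so large
  that \eqref{eq:nr} holds with $r=\lceil\kappa_n^3/g(\kappa_n)\rceil$. Let
  $\mathfrak{m}_n$ be given by Theorem \ref{thm:vol} with $\eps=1/4$ and with
  background $\mathfrak{m}_{n-1}$. The conditions that
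  $(\Lambda,\mT)\in\mathcal{V}$ and that $\mR^*\widehat\Lambda\mR$ be
  invertible are open. By Lemma \ref{lem:smooth}(ii), if
  $\delta_n\leq\delta_{n-1}/2$ is small enough, they hold at the frequency
  $\kappa_n$ for every medium of contrast at most $K_0$ that agrees with
  $\mathfrak{m}_n$ outside $O_n$. Indeed, any sequence of such media with
  radii tending to $0$ converges almost everywhere to $\mathfrak{m}_n$. We
  also take $\delta_n$ so small that $O_n$ does not meet the balls $D_j$.

  The pointwise limit of the $\mathfrak{m}_n$ agrees with each
  $\mathfrak{m}_n$ outside $O_n$, and so has the required properties.
\end{pf}

\section{Other Schwarz methods}\label{sec:other}

The obstruction is not peculiar to GOSM. To see this, we consider a cavity
$\Omega\subset\RR^3$ with a Dirichlet condition, as in \cite{HkGenEO}, and we
produce an exact resonance of high multiplicity. For the medium of Lemma
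\ref{lem:ref} such a resonance is already present, but the local problems of
a Schwarz method resonate too. We need it in a smooth medium. To preserve a
multiple eigenvalue under approximation we use a topological argument, in the
manner of Colin de Verdi\`ere \cite{CdV}.

\begin{thm}\label{thm:mult}\quad\\
  Let $\Omega\subset\RR^3$ be a domain containing a closed ball of radius
  $\varrho$, and let $\kappa$ and $m$ satisfy \eqref{eq:m}. There is a smooth
  isotropic medium of contrast at most $K_0$ for which the solutions in
  $H^1_0(\Omega)$ of $\dive(a\nabla u)+\kappa^2bu=0$ form a space of dimension
  $m$.
\end{thm}
\begin{pf}
  We use Section \ref{sec:real} with $\omega=\Omega$ and the homogeneous
  background. By Lemma \ref{lem:runge}(i), choose $f_k\in\mathcal{F}_k$ such
  that the $\mE^*f_k$ are linearly independent and $\int f_k\,\mG f_l\,dx=0$
  for $k\neq l$. By Lemma \ref{lem:runge}(ii), for $l<k$ there is
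  $h_{kl}\in\mathcal{F}_k$ with $\int h_{kl}\,\mG f_{l'}\,dx=\delta_{ll'}$
  for all $l'<k$. Given a real symmetric $m\times m$ matrix $\Xi$, we use in
  \eqref{eq:Wt} the data
  \begin{equation*}
    f_k(\Xi)=f_k-\sum_{l<k}\Xi_{kl}h_{kl},\qquad
    \tau_k(\Xi)=\Xi_{kk}+\int f_k(\Xi)\,\mG f_k(\Xi)\,dx .
  \end{equation*}
  The matrix \eqref{eq:M} then satisfies $M_{kk}=\Xi_{kk}$ and, for $l<k$,
  \begin{equation*}
    M_{kl}=\Xi_{kl}+\sum_{l'<l}\Xi_{ll'}\int f_k\,\mG h_{ll'}\,dx
    +O(\vert\Xi\vert^2).
  \end{equation*}
  When the lower triangular entries are ordered row by row, the differential
  of $\Xi\mapsto M$ at $0$ is triangular with unit diagonal. By the inverse
  function theorem we may take $M$ itself as the parameter, in a closed ball
  $\vert M\vert\leq\beta$ of symmetric matrices.

  For small $t$, the form $q_t$ is non-degenerate on $X$, uniformly in $M$.
  Let $\mathcal{S}(M)$ be its Schur complement on $Z$ for the splitting
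  $H^1_0(\Omega)=X\oplus Z$, written in the basis $t^{-1}\phi_k$. Adding
  elements of $X$ to the basis vectors does not change this matrix, so
  \eqref{eq:limit} gives $\mathcal{S}(M)=M+O(t)$. Fix $t$ so small that
  $\vert\mathcal{S}(M)-M\vert\leq\beta/2$ and
  $\kappa^{-2}\vert W_t\vert\leq1/K_0$ on the ball.

  Let $(a_\ell,b_\ell)$, $\ell\geq1$, be smooth isotropic fillings of contrast
  at most $K_0/2$ that converge to $(a_0,b_0)$, as in the proof of Theorem
  \ref{thm:real}. The media $(a_\ell,b_\ell-\kappa^{-2}W_t)$ are smooth and
  isotropic, with contrast at most $K_0$. For $\ell\geq0$, let $\Gamma_\ell$
  be the inverse square root of the Dirichlet operator
  $-\dive(a_\ell\nabla\,\cdot)$ in $L^2(\Omega)$. The $\Gamma_\ell$ are
  uniformly bounded isomorphisms from $L^2(\Omega)$ onto $H^1_0(\Omega)$, and
  they transform the forms of these media into the operators
  \begin{equation*}
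    \mathcal{N}_\ell(M)=\Id-\Gamma_\ell(\kappa^2b_\ell-W_t)\Gamma_\ell
    \quad\text{on}\;L^2(\Omega).
  \end{equation*}
  By $G$-convergence and Rellich's theorem, $\Gamma_\ell^2\to\Gamma_0^2$ in
  norm, hence $\Gamma_\ell\to\Gamma_0$ in norm on $L^2(\Omega)$. Sobolev's
  inequality gives
  $\Vert\Gamma_\ell(b_\ell-b_0)\Gamma_\ell\Vert\leq
  C\Vert b_\ell-b_0\Vert_{L^{3/2}(\Omega)}\to0$.
  Thus $\mathcal{N}_\ell(M)\to\mathcal{N}_0(M)$ in norm, uniformly in $M$.

  Let $\mathcal{S}_\ell(M)$ be the Schur complement of the quadratic form of
  $\mathcal{N}_\ell(M)$ for the fixed splitting
  $\Gamma_0^{-1}X\oplus\Gamma_0^{-1}Z$, in the basis
  $t^{-1}\Gamma_0^{-1}\phi_k$. For large $\ell$ it is well defined and
  continuous in $M$, and it converges uniformly to $\mathcal{S}(M)$. The map
  $M\mapsto M-\mathcal{S}_\ell(M)$ then sends the ball
  $\vert M\vert\leq\beta$ into itself. By Brouwer's theorem there is $M$ with
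  $\mathcal{S}_\ell(M)=0$, and the kernel of $\mathcal{N}_\ell(M)$ has
  dimension $m$.
\end{pf}

Since the contrast is bounded, there are only $O(\kappa^3)$ Dirichlet
eigenvalues up to $\kappa^2$. A fixed fraction of them can therefore
coincide. For the medium just constructed, write
$\mathcal{A}(k)=-\dive(a\nabla\,\cdot)-k^2b$, with a Dirichlet condition.

\begin{cor}\label{cor:schwarz}\quad\\
  Consider the medium of Theorem \ref{thm:mult}. Let
  $\mP_1(k):L^2(\Omega)\to H^1(\Omega)$ be any family of linear operators that
  remains bounded as $k\to\kappa$, and let $\eps>0$. For all $k\neq\kappa$
  close enough to $\kappa$, the operator $\mathcal{A}(k)$ is invertible and,
  for every linear map $\mF:L^2(\Omega)\to H^1(\Omega)$ of rank less than $m$,
  there is $u\in H^1_0(\Omega)\setminus\{0\}$ with
  $\mathcal{A}(k)u\in L^2(\Omega)$ and
  \begin{equation*}
    \Vert(\mP_1(k)+\mF)\mathcal{A}(k)u\Vert_{\kappa,\Omega}\leq
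    \eps\Vert u\Vert_{\kappa,\Omega}.
  \end{equation*}
\end{cor}
\begin{pf}
  Invertibility follows from the discreteness of the spectrum. On the kernel
  of $\mathcal{A}(\kappa)$ we have $\mathcal{A}(k)u=(\kappa^2-k^2)bu$. This
  kernel has dimension $m$, so it contains some $u\neq0$ with $\mF(bu)=0$.
  For this $u$ the left hand side is at most
  $C\vert\kappa^2-k^2\vert\,\Vert u\Vert_{\kappa,\Omega}$, with $C$
  independent of $\mF$ and $k$.
\end{pf}

The assumption on $\mP_1$ holds for overlapping Schwarz methods on a fixed
cover by proper subdomains, with impedance conditions on the artificial
boundaries, whatever the overlap. Indeed the medium is smooth, so the local
problems are well posed at $k=\kappa$ by unique continuation. Additive,
multiplicative and balanced corrections by a coarse space of dimension $r$
all change $\mP_1$ by an operator of rank at most $2r$. If $2r<m$, the error
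propagation operator therefore has norm at least $1-\eps$, and the field of
values of the preconditioned operator comes within $\eps$ of the origin.
Unlike Theorem \ref{thm:vol}, this is a statement about these two quantities
and not a lower bound on GMRes iteration counts.

\section{Two area laws}\label{sec:area}

We finish with two situations in which the area law holds up to logarithms.
Here $\omega$ is a domain, $\kappa\geq2$, $0<\eps<1$, and the contrast is at
most $K$. Constants depend only on $\omega$, $K$ and $\eps$. Set
$\rho(x)=\dist(x,\partial\omega)$. Since $\omega$ is Lipschitz, we have for
all $t>0$
\begin{equation*}
  \vert\{\rho<t\}\vert\leq Ct,\qquad
  \Vert u\Vert^2_{L^2(\{\rho<t\})}\leq
  Ct\Vert u\Vert_{L^2(\omega)}\Vert u\Vert_{H^1(\omega)} .
\end{equation*}
We can thus fix $\theta\in(0,1/2)$, independent of $\kappa$, such that
\begin{equation}\label{eq:layer}
  \kappa\Vert u\Vert_{L^2(\{\kappa\rho<\theta\})}\leq(\eps/3)
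  \Vert u\Vert_{\kappa,\omega}\qquad\forall u\in H^1(\omega).
\end{equation}

\subsection{Away from local resonances}

The first estimate iterates the inequalities of Caccioppoli and Poincar\'e,
following Bebendorf and Hackbusch \cite{BH}.

\begin{prop}\label{prop:log}\quad\\
  Let $d\in\{2,3\}$ and $0<\delta\leq1/2$. Assume that every eigenvalue
  $\lambda$ of the Dirichlet problem $-\dive(a\nabla u)=\lambda bu$ in
  $\omega$ satisfies $\vert\lambda-\kappa^2\vert\geq\delta\kappa^2$. Then
  $\nu_\omega(\eps)\leq C\kappa^{d-1}\log(1/\delta)$.
\end{prop}
\begin{pf}
  Let $\ell\geq1$ be an integer, and take a grid of cubes of diameter
  $\eta/\kappa$, where $\eta<\theta$ is a small constant. We require
  $u\in\mathscr{H}(\omega)$ to have zero mean on each cube that meets
  $\{\theta\leq\kappa\rho\leq2\ell\}$. These are at most
  $C\eta^{-d}\ell\kappa^{d-1}$ conditions. For small $\eta$, Poincar\'e's
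  inequality on the cubes gives
  \begin{equation}\label{eq:mid}
    \kappa\Vert u\Vert_{L^2(\{\theta\leq\kappa\rho\leq2\ell\})}\leq
    (\eps/3)\Vert u\Vert_{\kappa,\omega}.
  \end{equation}
  Set $\omega_k=\{k<\kappa\rho<2\ell+1-k\}$. For $1\leq k\leq\ell-1$ and
  small $\eta$, the inequalities of Caccioppoli and Poincar\'e give
  \begin{equation*}
    \Vert u\Vert_{\kappa,\omega_{k+1}}\leq
    C\kappa\Vert u\Vert_{L^2(\omega_{k+1/2})}\leq
    C\eta\Vert\nabla u\Vert_{L^2(\omega_k)}\leq
    \tfrac12\Vert u\Vert_{\kappa,\omega_k}.
  \end{equation*}
  Hence $\Vert u\Vert_{\kappa,\omega_\ell}\leq
  2^{1-\ell}\Vert u\Vert_{\kappa,\omega}$. Let
  $\chi=\min(1,(\kappa\rho-\ell)_+)$, whose gradient vanishes a.e.\ outside
  $\omega_\ell$. Then $\chi u\in H^1_0(\omega)$ and, for $v\in H^1_0(\omega)$,
  \begin{equation*}
    \vert q_\omega(\chi u,v)\vert=
    \Big\vert\int_\omega a\nabla\chi\cdot(u\nabla v-v\nabla u)\,dx\Big\vert
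    \leq C2^{-\ell}\Vert u\Vert_{\kappa,\omega}\Vert v\Vert_{\kappa,\omega}.
  \end{equation*}
  In the norm defined by $q_\omega^+$, the inf-sup constant of $q_\omega$ on
  $H^1_0(\omega)$ is
  $\inf_\lambda\vert\lambda-\kappa^2\vert/(\lambda+\kappa^2)\geq\delta/3$.
  So $\Vert\chi u\Vert_{\kappa,\omega}\leq(\eps/3)\Vert u\Vert_{\kappa,\omega}$
  for some $\ell\leq C\log(1/\delta)$. Together with \eqref{eq:layer} and
  \eqref{eq:mid}, this proves \eqref{eq:nu}.
\end{pf}

Combined with Proposition \ref{prop:upper}, this shows that $r_n$ can be of
order $\kappa^3$ only if some subdomain has a Dirichlet eigenvalue within a
relative distance $e^{-c\kappa}$ of $\kappa^2$. It also gives a bound for most
frequencies, in the spirit of \cite{LSW}.

\begin{cor}\quad\\
  Let $d\in\{2,3\}$, and fix a partition and a medium of contrast at most $K$.
  There is a set of frequencies of finite Lebesgue measure outside which
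  $r_1\leq C\kappa^{d-1}\log\kappa$, provided that $\kappa\geq2$,
  $\kappa_*\leq K\kappa$ and the medium is admissible.
\end{cor}
\begin{pf}
  Apply Propositions \ref{prop:upper} and \ref{prop:log} with
  $\delta=\kappa^{-d-2}$. In a range $k\leq\kappa\leq2k$, only $O(k^d)$ local
  eigenvalues matter, and each excludes a set of frequencies of measure
  $O(k^{-d-1})$. The total $O(1/k)$ is summable over dyadic values of $k$.
\end{pf}

\subsection{Planar media with variable refractive index}

In the plane no exceptional set is needed if $a=\Id$. We use the following
estimate \cite[Thm.2.2]{LMNN}.

\begin{thm}[Logunov, Malinnikova, Nadirashvili, Nazarov]\label{thm:lmnn}\quad\\
  Let $u$ be a real solution of $\Delta u+Vu=0$ in $B(0,R)\subset\RR^2$, with
  $R>2$, $V$ real and $\vert V\vert<1$. If
  $\sup_{B(0,R)}\vert u\vert\leq e^N\sup_{B(0,R/2)}\vert u\vert$ then, for
  $0<t<R/4$ and with an absolute constant $C$,
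  \begin{equation*}
    \sup_{B(0,t)}\vert u\vert\geq(t/R)^{C(R\log^{1/2}R+N)}
    \sup_{B(0,R)}\vert u\vert .
  \end{equation*}
\end{thm}

The idea of turning a bound on the order of vanishing into a bound on a
dimension is taken from Bourgain and Klein \cite{BourgainKlein}. We apply it
in each disc of a Whitney cover.

\begin{prop}\quad\\
  Let $d=2$, $a=\Id$ and $K^{-1}\leq b\leq K$. Then
  $\nu_\omega(\eps)\leq C\kappa\log^{3/2}\kappa$ for every $\kappa\geq2$.
  Consequently, on a fixed partition, $r_1\leq C\kappa\log^{3/2}\kappa$ at
  every frequency $\kappa\geq2$ at which the medium is admissible, provided
  that $\kappa_*\leq K\kappa$.
\end{prop}
\begin{pf}
  Cover $\{\kappa\rho\geq\theta\}$ by discs $B_j=B(x_j,\rho_j)$ centred in
  this set, with $\rho_j=\rho(x_j)/8$, in such a way that the discs $4B_j$
  overlap at most $N_0$ times, where $N_0$ is absolute. There are $O(2^k)$
  discs with $\rho_j$ of order $2^{-k}$, and $2^k\leq C\kappa$ for all of
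  them. Set $\eta=\eps/(2\sqrt{N_0})$ and $R_j=3+2\sqrt K\kappa\rho_j$.

  Let $u$ be a real solution with
  $\Vert u\Vert_{L^2(B_j)}>\eta\Vert u\Vert_{L^2(4B_j)}$. The interior $H^2$
  estimate gives
  \begin{equation*}
    \sup_{2B_j}\vert u\vert\leq CR_j^2\rho_j^{-1}\Vert u\Vert_{L^2(4B_j)}
    \leq CR_j^2\sup_{B_j}\vert u\vert .
  \end{equation*}
  After rescaling $2B_j$ to a disc of radius $R_j$, Theorem \ref{thm:lmnn}
  applies with $N=\log(CR_j^2)$. It provides an integer
  $k_j\leq CR_j\log^{1/2}R_j$, independent of $u$, such that $u$ is not
  $O(\vert x-x_j\vert^{k_j})$ as $x\to x_j$. Taking real and imaginary parts,
  we conclude that for every $u\in\mathscr{H}(\omega)$,
  \begin{equation}\label{eq:vanish}
    u=O(\vert x-x_j\vert^{k_j})\quad\Longrightarrow\quad
    \Vert u\Vert_{L^2(B_j)}\leq\eta\Vert u\Vert_{L^2(4B_j)} .
  \end{equation}
  A solution that is $O(\vert x-x_j\vert^k)$ equals a homogeneous harmonic
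  polynomial of degree $k$ in $x-x_j$, up to a remainder
  $O(\vert x-x_j\vert^{k+1})$, see \cite{HartmanWintner,BourgainKlein}. Such
  polynomials form a space of dimension at most $2$. The condition on the
  left of \eqref{eq:vanish} therefore has codimension at most $2k_j$.

  Impose this condition for all $j$. Summing the squares of the inequalities
  in \eqref{eq:vanish} gives
  $\Vert u\Vert_{L^2(\{\kappa\rho\geq\theta\})}\leq
  (\eps/2)\Vert u\Vert_{L^2(\omega)}$,
  which together with \eqref{eq:layer} proves \eqref{eq:nu}. The total
  codimension is at most
  \begin{equation*}
    2\sum_jk_j\leq C\log^{1/2}\kappa\sum_{C^{-1}\leq2^k\leq C\kappa}
    2^k(1+\kappa2^{-k})\leq C\kappa\log^{3/2}\kappa .
  \end{equation*}
  The bound on $r_1$ follows from Proposition \ref{prop:upper}.
\end{pf}

The volume law uses both the third dimension and a variable leading
coefficient. We have not determined the worst-case growth of $r_n$ when $d=3$
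and $a=\Id$, or when $d=2$ and $a$ is merely bounded.

\begin{thebibliography}{99}

\bibitem{Allaire}
G.~Allaire.
\textit{Shape Optimization by the Homogenization Method}.
Springer, 2002.

\bibitem{BH}
M.~Bebendorf and W.~Hackbusch.
Existence of $\mathcal{H}$-matrix approximants to the inverse FE-matrix of
elliptic operators with $L^\infty$-coefficients.
\textit{Numer. Math.}, 95:1--28, 2003.

\bibitem{BourgainKlein}
J.~Bourgain and A.~Klein.
Bounds on the density of states for Schr\"odinger operators.
\textit{Invent. Math.}, 194:41--72, 2013.

\bibitem{CES}
M.~Camar-Eddine and P.~Seppecher.
Closure of the set of diffusion functionals with respect to the
Mosco-convergence.
\textit{Math. Models Methods Appl. Sci.}, 12:1153--1176, 2002.

\bibitem{HkGenEO}
T.~Chaumont-Frelet, V.~Dolean, M.~Fry, I.~G. Graham and M.~Langer.
Spectral coarse spaces based on indefinite operators: the $H_k$-GenEO method.
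arXiv:2605.31552, 2026.

\bibitem{Claeys21}
X.~Claeys.
Non-local variant of the optimised Schwarz method for arbitrary
non-overlapping subdomain partitions.
\textit{ESAIM Math. Model. Numer. Anal.}, 55:429--448, 2021.

\bibitem{Claeys23}
X.~Claeys.
Nonlocal optimized Schwarz method for the Helmholtz equation with physical
boundaries.
\textit{SIAM J. Math. Anal.}, 55:7490--7512, 2023.

\bibitem{Claeys26}
X.~Claeys.
Coarse space preconditioning for Generalized Optimized Schwarz Methods.
Part~I: continuous case.
arXiv:2608.08505, 2026.

\bibitem{ClaeysParolin}
X.~Claeys and E.~Parolin.
Robust treatment of cross-points in optimized Schwarz methods.
\textit{Numer. Math.}, 151:405--442, 2022.

\bibitem{CdV}
Y.~Colin de Verdi\`ere.
Construction de laplaciens dont une partie finie du spectre est donn\'ee.
\textit{Ann. Sci. \'Ecole Norm. Sup.}, 20:599--615, 1987.

\bibitem{Despres}
B.~Despr\'es.
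\textit{M\'ethodes de d\'ecomposition de domaine pour les probl\`emes de
propagation d'ondes en r\'egime harmonique}.
PhD thesis, Universit\'e Paris IX Dauphine, 1991.

\bibitem{EngquistZhao}
B.~Engquist and H.~Zhao.
Approximate separability of the Green's function of the Helmholtz equation in
the high frequency limit.
\textit{Comm. Pure Appl. Math.}, 71:2220--2274, 2018.

\bibitem{FKR}
D.~Faraco, Y.~Kurylev and A.~Ruiz.
$G$-convergence, Dirichlet to Neumann maps and invisibility.
\textit{J. Funct. Anal.}, 267:2478--2506, 2014.

\bibitem{Filonov}
N.~Filonov.
Second-order elliptic equation of divergence form having a compactly
supported solution.
\textit{J. Math. Sci. (New York)}, 106:3078--3086, 2001.

\bibitem{GJZ}
M.~J. Gander, Y.-L. Jiang and H.~Zhang.
Hierarchical coarse basis by randomised SVD: the Helmholtz problem.
arXiv:2512.12538, 2025.

\bibitem{HartmanWintner}
P.~Hartman and A.~Wintner.
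On the local behavior of solutions of non-parabolic partial differential
equations.
\textit{Amer. J. Math.}, 75:449--476, 1953.

\bibitem{Hormander}
L.~H\"ormander.
\textit{The Analysis of Linear Partial Differential Operators III}.
Springer, 1985.

\bibitem{KLP}
S.~Krymskii, A.~Logunov and F.~Pagano.
Eigenfunctions with double exponential rate of localization.
arXiv:2501.15354, 2025.

\bibitem{LSW}
D.~Lafontaine, E.~A. Spence and J.~Wunsch.
For most frequencies, strong trapping has a weak effect in frequency-domain
scattering.
\textit{Comm. Pure Appl. Math.}, 74:2025--2063, 2021.

\bibitem{LMNN}
A.~Logunov, E.~Malinnikova, N.~Nadirashvili and F.~Nazarov.
The Landis conjecture on exponential decay.
arXiv:2007.07034, 2020.

\bibitem{MASZ}
C.~Ma, C.~Alber, R.~Scheichl and Y.~Zhang.
Two-level restricted additive Schwarz preconditioner based on multiscale
spectral generalized FEM for heterogeneous Helmholtz problems.
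arXiv:2409.06533, 2024.

\bibitem{MarinoSpagnolo}
A.~Marino and S.~Spagnolo.
Un tipo di approssimazione dell'operatore $\sum_{ij}D_i(a_{ij}(x)D_j)$ con
operatori $\sum_jD_j(\beta(x)D_j)$.
\textit{Ann. Scuola Norm. Sup. Pisa}, 23:657--673, 1969.

\bibitem{MiltonSeppecher}
G.~W. Milton and P.~Seppecher.
Realizable response matrices of multi-terminal electrical, acoustic and
elastodynamic networks at a given frequency.
\textit{Proc. R. Soc. A}, 464:967--986, 2008.

\end{thebibliography}

\end{document}
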